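\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Positive Planar Formulas Have Discrepancy at Most Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula is planar if its clause-variable incidence graph is planar, and positive if it has no negations. Every positive planar formula with three distinct variables per clause has a not-all-equal assignment, that is, one that splits each clause as evenly as possible. We prove that the same holds for clauses of arbitrary odd sizes. Consequently, every positive planar formula, with no variable repeated in a clause, has an assignment under which the numbers of true and false variables in each clause differ by at most two. Equivalently, every hypergraph with a planar incidence graph has discrepancy at most two. The assignment can be computed in linear time. We also show that with negations the bound becomes two for even clauses and three for odd clauses. These bounds are optimal for every clause size $k\ge 2$. Deciding whether all clauses can be split as evenly as possible is NP-complete for positive planar formulas of each even clause size $k\ge4$, and for planar formulas with negations of each odd clause size $k\ge5$.
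\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{formula} consists of a set of Boolean variables and a list of clauses. Throughout this paper, a clause is a set of literals on distinct variables. The \emph{SAT graph} of a formula is the bipartite graph that joins each clause to the variables occurring in it. The formula is \emph{planar} if this graph is planar, and \emph{positive} if no literal is negated. The \emph{not-all-equal} (NAE) problem asks for an assignment that gives each clause a true literal and a false literal.

Planarity has a strong effect on this problem. NAE 3-SAT is NP-complete even for positive formulas~\cite{Schaefer}, but Moret~\cite{Moret} solved the planar case in polynomial time. Hasan, Mondal and Rahman~\cite{HMR} proved that a positive planar NAE 3-SAT instance with a 3-connected SAT graph is always satisfiable, and they obtained a solution in linear time from a perfect matching of a cubic graph. In fact a positive planar formula has an NAE assignment whenever all its clauses have size at least three~\cite{Pilz,DDD}. In the language of hypergraphs this goes back to Burstein~\cite{Burstein} and Penaud~\cite{Penaud}, and Bose, Kirkpatrick and Li~\cite{BKL} gave a linear-time algorithm for the faces of a plane graph.

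For a large clause, these results guarantee only one variable of each value. For a clause of size three, however, being not-all-equal is the same as being split as evenly as possible. This reading of the theorem in~\cite{HMR} suggests the following question.
\begin{quote}
\emph{How evenly can all the clauses of a planar formula be split at the same time?}
\end{quote}
The \emph{imbalance} of a clause under an assignment is the absolute difference between its numbers of true and false literals. The \emph{discrepancy} of a formula is the minimum, over all assignments, of the largest imbalance. For a positive formula this is the usual discrepancy of the hypergraph formed by its clauses. (The recent papers~\cite{ABBS,BC} on triangulations use the word for a different quantity, the difference between the total sizes of the two color classes.)

A constant bound follows from sparsity. Grobler et al.~\cite[Lemma~3.1]{GJOSV} proved that the neighborhoods of a $d$-degenerate graph have discrepancy less than $3d$. Alon et al.~\cite{Alon} assigned to each face of a plane graph all but two of its vertices, using each vertex at most twice. Together with an Euler tour, such an assignment gives the bound four. We are not aware of a better bound in the literature. These arguments work equally well with negations, where three is necessary, so they cannot give the optimal bound for positive formulas.

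\paragraph{Contributions:} We answer the question for every clause size, with and without negations (Table~\ref{tab}).
\begin{enumerate}
\item Every positive planar formula has an assignment with imbalance one on all odd clauses and at most two on all even clauses. One even clause, chosen in advance, can be given imbalance zero. No connectivity assumption is needed, and the clause sizes are unrestricted.
\item Such an assignment can be computed in linear time on a word RAM.
\item Every planar formula, possibly with negations, has an assignment with imbalance at most two on even clauses and at most three on odd clauses.
\item The bounds are attained for every clause size $k\ge2$. It is NP-complete to decide whether a given formula does better, for positive planar formulas with even $k\ge4$ and for planar formulas with negations with odd $k\ge5$.
\end{enumerate}

\begin{table}[h]
\centering
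\begin{tabular}{lcc}
\toprule
Clause size & Positive planar & Planar with negations\\
\midrule
odd $k\ge3$ & 1 & 3\\
even $k\ge2$ & 2 & 2\\
\bottomrule
\end{tabular}
\caption{The largest discrepancy of a formula whose clauses all have size $k$.}
\label{tab}
\end{table}

The first item is the main result. Its proof uses neither a matching theorem nor the Four Color Theorem. We prescribe the values of two variables and shrink the formula next to them. This strategy is borrowed from Kardo\v{s}, M\'a\v{c}ajov\'a and Zerafa~\cite{KMZ}, who worked next to a prescribed edge to show that any family of disjoint odd cycles in a bridgeless cubic graph is met by one perfect matching. Their theorem already yields our result for the faces of a simple plane graph made of triangles and pentagons, if each dual vertex of degree five is replaced by a pentagram. On triangulations, our merge operation is dual to the edge reduction that they use, which goes back to Frink~\cite{Frink} and Voorhoeve~\cite{Voorhoeve}. To handle clauses of any size, we add a split operation and carry one even clause through the induction.

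Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:pos} proves the main result, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:neg} treats negations, and Section~\ref{sec:hard} proves the lower bounds and the hardness results. Section~\ref{sec:con} lists open problems.

\section{Preliminaries}
\label{sec:pre}

We write $1$ for true and $-1$ for false. For an assignment $\sigma$ and a set $C$ of literals, let $\sigma(C)$ be the sum of their values. The imbalance of $C$ is then $|\sigma(C)|$, and it has the parity of $|C|$. A clause is \emph{odd} or \emph{even} according to its size, and it is \emph{balanced} if $|\sigma(C)|\le1$. In particular, a balanced even clause has sum zero. An assignment is \emph{balanced} if it balances all clauses. Different clauses may have the same literals.

Graphs are drawn on the sphere and need not be connected. The \emph{rotation} at a vertex is the cyclic order of its edges. The angle between two consecutive edges $uv$ and $vw$ is the \emph{corner} $uvw$. Two vertices on a common face can be joined by a new edge through that face, and contracting an edge preserves planarity.

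The next two known results are used only in Sections~\ref{sec:neg} and~\ref{sec:hard}.

\begin{lemma}[Euler's formula; Hakimi~\cite{Hakimi}]
\label{lem:sparse}
A simple planar bipartite graph with $n\ge1$ vertices has fewer than $2n$ edges. It has an orientation with all out-degrees at most two, which can be found in polynomial time.
\end{lemma}

For a relation $S\subseteq\{-1,1\}^j$, let $dS$ be the family of the sets $\{i: s_i\ne s_{i+1}\}$ with $s\in S$, where indices are taken modulo $j$. This family is an \emph{even $\Delta$-matroid} if for all $P,Q\in dS$ and $e\in P\triangle Q$ there is an element $e'\ne e$ of $P\triangle Q$ with $P\triangle\{e,e'\}\in dS$. For a finite set $\Gamma$ of relations, $\mathrm{CSP}(\Gamma)$ is the satisfiability problem for conjunctions of constraints from $\Gamma$. Here a constraint may repeat a variable.

\begin{lemma}[Dvo\v{r}\'ak and Kupec~\cite{DK}; see {\cite[Theorem~15]{KKR}}]
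\label{lem:dk}
Suppose that $\mathrm{CSP}(\Gamma)$ is NP-hard, that every relation in $\Gamma$ is invariant under $s\mapsto -s$, and that $dS$ is not an even $\Delta$-matroid for some $S\in\Gamma$. Then $\mathrm{CSP}(\Gamma)$ is NP-hard on instances with a planar incidence graph.
\end{lemma}

\section{Positive Planar Formulas}
\label{sec:pos}

The goal of this section is the following theorem.

\begin{theorem}
\label{th:main}
Let $\Phi$ be a positive planar formula.
\begin{enumerate}
\item[(a)] If $\Phi$ has at most one even clause, then it has a balanced assignment.
\item[(b)] In general, $\Phi$ has an assignment with imbalance one on every odd clause and at most two on every even clause. In addition, any one prescribed even clause can be given imbalance zero.
\end{enumerate}
\end{theorem}

We first set up a stronger statement that is suitable for induction.

\subsection{Rooted Formulas}

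A \emph{rooted formula} is a positive formula together with the following data:
\begin{itemize}
\item two distinct variables $t$ and $f$, called the \emph{terminals};
\item an even clause $R$, called the \emph{root}, such that all other clauses are odd;
\item a planar drawing of the graph $G$ obtained from the SAT graph by adding the missing edges of the triangle $T=(t,f,R)$, in which $T$ bounds a face, called the \emph{root face}.
\end{itemize}
The root may be empty, and it may contain terminals. The added edges are \emph{auxiliary}. The notation $x\in D$ always means that $x$ occurs in the clause $D$; an auxiliary edge is not an occurrence. A \emph{solution} is a balanced assignment with $\sigma(t)=1$ and $\sigma(f)=-1$. Since negating an assignment preserves balance, the two terminals play symmetric roles.

There are two \emph{cleaning} steps. The first deletes a clause of size one. The second removes $t$ and $f$ from a clause that contains both; if this clause is $R$, the two edges stay as auxiliary edges. Each step produces a rooted formula with the same solutions. The formula is \emph{clean} if neither step applies. In a clean formula, no clause contains both terminals, and every odd clause has size at least three.

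Consider a clean rooted formula. The edge $tf$ has the root face on one side. Let $F$ be the face on its other side, and let
\[
A,\ t,\ f,\ C
\]
be the part of the boundary walk of $F$ around this edge. Both $A$ and $C$ are clauses. We have $A=R$ exactly when $t$ has degree two in $G$, and then $t$ occurs in no odd clause. Otherwise $A$ is an odd clause containing $t$. The same holds for $C$ and $f$.

If $C\ne R$, let $w$ be the vertex after $C$ on this walk, and let $z$ be the variable for which $Cw,Cf,Cz$ are consecutive in the rotation at $C$. As the formula is clean, $w$ and $z$ are distinct and neither is a terminal. If $A\ne R$, define $y\in A$ symmetrically to $z\in C$.

\begin{lemma}
\label{lem:cases}
In a clean rooted formula, at least one of the following holds.
\begin{enumerate}
\item[(1)] $A=C=R$.
\item[(2)] $C\ne R$ and no clause contains both $z$ and $t$; or $A\ne R$ and no clause contains both $y$ and $f$.
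\item[(3)] $C\ne R$ and $z\in A$; or $A\ne R$ and $y\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that none of them holds. By symmetry we may assume $C\ne R$. Then $z\notin A$, and some clause $D_t$ contains $z$ and $t$. Thus $t$ occurs in a clause other than $A$, which implies $A\ne R$. Therefore $y$ is defined, $y\notin C$, and some clause $D_f\ne C$ contains $y$ and $f$. The clauses $A,D_t$ contain $t$ and the clauses $C,D_f$ contain $f$, so all four are distinct. Also $y\ne z$, because $y\in A$ and $z\notin A$.

Consider the cycle $Y=(t,A,y,D_f,f)$. The edge $fC$ borders $F$ and $C$ is not on $Y$, so $C$ lies on the same side of $Y$ as $F$. The corner $Atf$ belongs to $F$, so all edges at $t$ that are not on $Y$ leave into the other side. Hence $D_t$ lies on the other side. But the path $C,z,D_t$ is disjoint from $Y$, which contradicts planarity.
\end{proof}

\subsection{Solving a Rooted Formula}

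\begin{lemma}
\label{lem:rooted}
Every rooted formula has a solution.
\end{lemma}

\begin{proof}
We use induction on the number of variables. Cleaning preserves this number and reduces the number of occurrences, so we may assume that the formula is clean. If $t$ and $f$ are the only variables, then $R$ is empty and there is no other clause, so we are done. Otherwise we follow the cases of Lemma~\ref{lem:cases}. In cases (2) and (3), it suffices by symmetry to treat the first alternative.

\medskip
\textbf{Case 1 (advance: $A=C=R$).} Neither terminal occurs in an odd clause, and at most one occurs in $R$. By symmetry, assume that $f$ occurs in no clause. We will replace a nonterminal variable $x$ by $f$ in all clauses. This preserves the clause sizes.

If $R$ is nonempty, then it contains a nonterminal variable. One neighbor of $Rf$ in the rotation at $R$ is $Rt$, so the other is an edge $Rx$ with $x$ nonterminal. Draw an edge $xf$ along the corner $xRf$ and contract it. Of the two resulting edges $fR$, keep the one on $T$.

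If $R$ is empty, then $T$ is a component of $G$. Erase it, take any remaining variable $x$, and redraw $T$ as a small triangle attached at $x$, with $x$ in the role of $f$.

In both situations we obtain a rooted formula with fewer variables. A solution of it, extended by $\sigma(x)=-1$, solves the original formula.

\medskip
\textbf{Case 2 (merge: $C\ne R$ and no clause contains both $z$ and $t$).} Remove $f$ and $z$ from $C$, and replace $z$ by $t$ in all other clauses. By the assumption of this case no variable becomes repeated, so every clause keeps its parity.

To draw the new formula, delete the edge $Cf$. Its two sides were $F$ and the face at the corner $fCz$. Thus $t$ and $z$ now lie on a common face other than the root face. Join them through this face, delete $Cz$, and contract $zt$. If this creates two edges $tR$, keep the one on $T$.

The result is a rooted formula with fewer variables. Take a solution $\sigma$ and put $\sigma(z)=1$. The values of $f$ and $z$ cancel in $C$, and every other clause has the same sum as in the smaller formula. Hence all clauses are balanced.

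\medskip
\textbf{Case 3 (split: $C\ne R$ and $z\in A$).} The clause $A$ is either the root or contains $t$, so $A\ne C$. Hence $Z=(t,A,z,C,f)$ is a cycle. Call the side of $Z$ that contains $F$ the \emph{inside}; see Figure~\ref{fig:split}(a). Let $X$ be the set of variables strictly inside $Z$, and let $\mathcal I$ be the set of clauses strictly inside $Z$.

The corners $Atf$ and $tfC$ belong to $F$, so no edge at $t$ or $f$ enters the inside. In particular, $R$ is equal to $A$ or lies strictly outside. Thus the clauses in $\mathcal I$ are odd subsets of $X\cup\{z\}$. The edge $Cw$ borders $F$ and $w$ is not on $Z$, so $w\in X$. Since $Cf$ and $Cz$ are consecutive at $C$, all other edges at $C$ lie on the same side as $Cw$. Therefore
\[
C\subseteq X\cup\{f,z\}.
\]
Moreover, the variables of $X$ occur only in $A$, in $C$, and in clauses of $\mathcal I$. Define an even subset of $A$ by
\[
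B=\begin{cases}
A\cap X & \text{if $|A\cap X|$ is even},\\
(A\cap X)\cup\{z\} & \text{if $|A\cap X|$ is odd}.
\end{cases}
\]

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,inner sep=1pt,minimum size=5mm},
c/.style={rectangle,draw,fill=white,inner sep=1pt,minimum size=5mm},
b/.style={circle,fill=gray!35,minimum size=6mm}]
\begin{scope}
\node[v] (t) at (-1,0) {$t$};
\node[v] (f) at (1,0) {$f$};
\node[c] (R) at (0,-0.9) {$R$};
\node[c] (A) at (-1.8,1.3) {$A$};
\node[c] (C) at (1.8,1.3) {$C$};
\node[v] (z) at (0,3) {$z$};
\node[v] (w) at (0.5,1.2) {$w$};
\node[b] (X) at (-0.1,2) {};
\draw[very thick] (t)--(A)--(z)--(C)--(f)--(t);
\draw (t)--(R)--(f) (C)--(w)--(X)--(A) (z)--(X)--(C);
\node at (-0.3,0.7) {$F$};
\node at (0,-1.6) {(a)};
\end{scope}
\begin{scope}[xshift=6.5cm]
\node[c] (B) at (-1.8,1.3) {$B$};
\node[c] (C2) at (1.8,1.3) {$C$};
\node[v] (z2) at (0,3) {$z$};
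\node[v] (w2) at (0.5,1.2) {$w$};
\node[b] (X2) at (-0.1,2) {};
\draw[very thick] (z2)--(B);
\draw[very thick] (B) to[bend right=30] (w2);
\draw[very thick] (w2) .. controls (2.6,-0.6) and (3.8,2.6) .. (z2);
\draw (z2)--(C2)--(w2)--(X2)--(B) (z2)--(X2)--(C2);
\node at (0,-1.6) {(b)};
\end{scope}
\end{tikzpicture}
\caption{(a) The cycle $Z$ (bold) when $A\ne R$. The shaded disk stands for the rest of its inside. (b) The inner formula before the edge $Cp$ is deleted. The bold triangle bounds its root face.}
\label{fig:split}
\end{figure}

The \emph{outer formula} is obtained by deleting $X$, $\mathcal I$ and $C$, and replacing $A$ by $A\setminus B$. The parity of $A$ is unchanged, and the new graph is a subgraph of $G$ containing $T$. So this is a rooted formula. It has lost the variable $w$, and hence has a solution $\sigma_1$.

Name the two variables $w,z$ as $p,q$, where $p=z$ if $\sigma_1(z)=1$ and $q=z$ if $\sigma_1(z)=-1$. The \emph{inner formula} has the variables $X\cup\{z\}$, the true terminal $p$, and the false terminal $q$. Its root is $B$, and its odd clauses are $C\setminus\{f,p\}$ and the members of $\mathcal I$.

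To draw it, start from $G$ and add an edge $wA$ in $F$, closely following the path $w,C,f,t,A$. Delete $t$, $f$ and everything strictly outside $Z$. The outside of $Z$ and the thin strip along the path become one face, bounded by the cycle $(w,C,z,A)$. Draw an edge $wz$ across this face. Now the triangle $(w,z,A)$ bounds a face; see Figure~\ref{fig:split}(b). Finally, delete $Cp$, delete the old edge $wA$ if there was one, and let the vertex $A$ represent $B$. This is the drawing required of a rooted formula. It has lost the variables $t$ and $f$, and hence has a solution $\sigma_2$.

The two formulas share only the variable $z$, on which $\sigma_1$ and $\sigma_2$ agree by the choice of $p$ and $q$. Let $\sigma$ be their union. We have $\sigma(B)=0$ and $\sigma(f)+\sigma(p)=0$, so
\[
\sigma(A)=\sigma_1(A\setminus B)\qquad\text{and}\qquad \sigma(C)=\sigma_2(C\setminus\{f,p\}).
\]
Thus $A$ and $C$ are balanced. Every other clause appears unchanged in one of the two formulas, so $\sigma$ is a solution.
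\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:main}.}
For (a), let $R$ be the even clause, or a new empty clause if there is none. Add two new variables $t,f$ and draw a small triangle $(t,f,R)$ in a face at $R$. Lemma~\ref{lem:rooted} gives a balanced assignment.

For (b), empty clauses can be ignored. Remove one variable from each even clause other than the prescribed one, and apply (a). Putting a variable back changes the sum of its clause by one. \qed

\medskip
The incidence graph between the vertices and the faces of a plane graph is planar. Taking the faces as clauses gives the following.

\begin{corollary}
The vertices of every plane graph can be colored red and blue so that, on each face, the numbers of distinct red and blue vertices differ by at most two. On each face with an odd number of vertices they differ by exactly one.
\end{corollary}

\section{A Linear-Time Algorithm}
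\label{sec:alg}

A direct implementation of Lemma~\ref{lem:rooted} takes quadratic time. We now show that each operation can be charged to edges whose status changes only once. Let $N$ be the number of vertices and edges of the SAT graph.

\begin{theorem}
\label{th:alg}
For a positive planar formula, the assignments of Theorem~\ref{th:main} can be computed in $O(N)$ time on a RAM with words of $\Theta(\log N)$ bits.
\end{theorem}

\begin{proof}
Compute a planar embedding~\cite{HT}, and store each rotation as a circular doubly linked list. Each occurrence points to its variable. An edge at an odd clause also points to that clause. An edge at a root carries only a flag, which suffices because only one root is active at a time. Each clause records its occurrences of terminals. Call an edge \emph{free} if it is an occurrence of a nonterminal variable. No operation creates a free edge.

\smallskip
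\textbf{Order of work.} We choose operations only in the component containing $T$. A component that becomes detached from $T$ consists of odd clauses and unassigned variables. It is an independent formula, so it can be solved at any later time.

At a split, we push the inner formula on a stack, with its own copy of $z$ and a pointer to the original $z$. We then continue with the outer formula. When $T$ is a component by itself and $R$ is empty, we discard $T$ and inspect the top of the stack. If its variable $z$ has a value, we pop the inner formula, determine $p$, delete $Cp$, and continue there. If $z$ has no value, then it lies in a detached component, and we attach a new triangle at $z$ as in Case~1. If the stack is empty, we attach a new triangle at the next unassigned variable.

Each advance, merge or split reduces the total number of nonterminal variables by one. Hence there are $O(N)$ of these operations.

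\smallskip
\textbf{Choosing the case.} The vertices $A,C,w,y,z$ are found in constant time, and so Case~1 is recognized in constant time. If $C\ne R$, we \emph{scan} $z$ as follows. Start at the edge $zC$, on the side opposite to the corner $fCz$, and walk through the rotation at $z$. The scan succeeds with a split if it reaches an edge to $A$. It succeeds with a merge if it returns to $zC$ without having met a clause containing $t$. If $A\ne R$, we scan $y$ symmetrically.

Run the available scans in alternating steps and stop at the first success. By Lemma~\ref{lem:cases}, there is one. Say it is the scan of $z$. In a merge, it has passed the edges of $z$. In a split, it has passed exactly the edges of $z$ inside $Z$. In both cases these edges cease to be free. Thus all scans together take $O(N)$ time.

\smallskip
\textbf{Performing the operations.} An advance or a merge splices a constant number of lists and relabels the edges of one variable. A split cuts the rotations at $A$ and $z$ at known edges, and inserts or deletes a constant number of edges. It also updates the edges of $w$ and the inner edges of $z$. In all three operations, the updated edges cease to be free, and the clauses at their ends are updated and queued for cleaning. So are $A$ and $C$. Each cleaning step takes constant time and removes an occurrence.

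If $A$ is odd in a split, we also walk through the edges from $A$ to $X$. We count them, which determines $B$, and flag them as root edges. An edge is flagged at most once. All this work takes $O(N)$ time.

\smallskip
\textbf{Splitting a root.} It remains to find the parity of $|A\cap X|$ when $A=R$. Here we cannot afford to count the edges again. For the initial root, and for each root cut from an odd clause, list its free edges in an array in rotation order from one terminal to the other. Keep a bit vector that marks the entries still free. These arrays have total length at most $N$. A root never gains a free edge, so each later root owns an interval of an array, and a split with $A=R$ cuts this interval at the position of $Rz$.

The parity of the number of marks in the whole interval is known, since $|R|$ is even and we know which terminals it contains. So it is enough to read the shorter of the two parts. With a precomputed parity table of size $O(N)$, we read $\Theta(\log N)$ bits per step. Each position lies in the shorter part at most $\log_2N$ times, so the parts read have total length $O(N\log N)$. Reading them takes $O(N)$ time in all.
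\end{proof}

\section{Planar Formulas with Negations}
\label{sec:neg}

With negations, a true and a false variable need not cancel in a clause, and the induction of Section~\ref{sec:pos} fails. Here we refine the orientation method of~\cite{Alon,GJOSV}. The additional point is the order in which the Euler tours are processed.

\begin{theorem}
\label{th:neg}
Every planar formula has an assignment with imbalance at most two on each even clause and at most three on each odd clause. It can be computed in polynomial time.
\end{theorem}

\begin{proof}
Remove one literal from each odd clause and discard the empty clauses. It suffices to obtain imbalance at most two in the resulting formula, whose clauses are even.

Orient its SAT graph as in Lemma~\ref{lem:sparse}. For each clause $C$, \emph{mark} exactly $|C|-2$ of its incoming edges, together with the corresponding literals. Let $H$ be the spanning subgraph of marked edges. In $H$, every clause has even degree and every variable has degree at most two. We \emph{propagate} along a trail $x_0,C_1,x_1,\dots,C_r,x_r$ with distinct variables by choosing any value for $x_0$, and then choosing each $x_i$ so that the literals of $x_{i-1}$ and $x_i$ cancel in $C_i$.

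Assign the isolated variables of $H$ arbitrarily. If a component of $H$ has a vertex of odd degree, then its edges decompose into trails between variables of degree one. Each of its variables appears on one trail, once. Propagate along these trails. In every clause of the component, the marked literals cancel in pairs.

The remaining components with edges are Eulerian, and all their variables have degree two in $H$. We process them one at a time. Let $U$ be the set of vertices of those not yet processed. There are two marked edges within $U$ for each variable of $U$, and there are two unmarked edges at each clause of $U$. By Lemma~\ref{lem:sparse}, these $2|U|$ edges cannot all lie within $U$. So some clause $C\in U$ has an unmarked literal $\ell$ whose variable lies outside $U$ and already has a value.

Take an Euler tour $C,x_0,C_1,\dots,C_r,x_r,C$ of the component of $C$. Choose $x_0$ so that its literal in $C$ cancels $\ell$, and propagate up to $x_r$. In the other clauses of the component, all marked literals cancel. In $C$, all literals cancel except the literal of $x_r$ and the second unmarked literal.

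At the end, all but two literals of each clause cancel in pairs, so its imbalance is at most two. Each step takes polynomial time.
\end{proof}

In particular, a planar formula whose clauses have size at least four has an NAE assignment. Pilz~\cite[Theorem~16]{Pilz} proved that such formulas are satisfiable in the ordinary sense.

\section{Lower Bounds and NP-Completeness}
\label{sec:hard}

A \emph{$k$-formula} is a formula whose clauses all have size $k$. If it has no balanced assignment, then by parity its discrepancy is at least two for even $k$ and at least three for odd $k$. The next theorem therefore completes Table~\ref{tab}. Its case $k=4$ is essentially the hardness of planar 2-in-4-SAT, due to K\'ara, Kratochv\'il and Wood~\cite{KKW}.

\begin{theorem}
\label{th:hard}
\leavevmode
\begin{enumerate}
\item[(a)] For every even $k\ge2$, some positive planar $k$-formula has no balanced assignment. For every even $k\ge4$, deciding whether a positive planar $k$-formula has one is NP-complete.
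\item[(b)] For every odd $k\ge3$, some planar $k$-formula with negations has no balanced assignment. For every odd $k\ge5$, deciding whether a planar $k$-formula has one is NP-complete.
\end{enumerate}
\end{theorem}

\subsection{Gadgets}

An \emph{equality gadget} on $u,v$ is a $k$-formula, drawn with $u$ and $v$ on the outer face, in which values of $u,v$ extend to a balanced assignment exactly when they are equal. An \emph{inequality gadget} is defined in the same way for unequal values. All other variables of a gadget are private to it.

\smallskip
\textbf{Even $k$.} Take a set $X$ of $k-1$ variables and the clauses $X\cup\{u\}$ and $X\cup\{v\}$. They are balanced exactly when $\sigma(u)=-\sigma(X)=\sigma(v)$. The SAT graph is $K_{2,k-1}$ with two pendant vertices, so this is an equality gadget. For an inequality gadget, take one clause on $k$ new variables. Use equality gadgets to tie $k/2$ consecutive ones to $u$ and the others to $v$. Both gadgets are positive.

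\smallskip
\textbf{Odd $k\ge3$.} Take a set $X$ of $k-2$ variables, let $\overline X$ be the set of their negations, and use the clauses $X\cup\{u,v\}$ and $\overline X\cup\{u,v\}$. Their sums add up to $2(\sigma(u)+\sigma(v))$, so balancing both forces $\sigma(u)\ne\sigma(v)$. Conversely, if the two values differ, then any choice with $\sigma(X)=1$ balances both. The SAT graph is $K_{2,k}$, so this is an inequality gadget. Two copies in series form an equality gadget.

\subsection{The Reduction}

\noindent\textbf{Proof of Theorem~\ref{th:hard}.}
Three inequality gadgets placed on the sides of a triangle form a planar $k$-formula with no balanced assignment. It is positive when $k$ is even.

Both decision problems are in NP. For hardness, let $j=4$ if $k$ is even and $j=5$ if $k$ is odd. Let $S_j$ be the set of tuples in $\{-1,1\}^j$ whose sum has absolute value at most one, and let $\Gamma=\{S_j,\ne\}$. We check the hypotheses of Lemma~\ref{lem:dk}. Both relations are invariant under negation. The NAE relation on $x_1,x_2,x_3$ is expressed by
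\[
\exists u\ S_4(x_1,x_2,x_3,u)\qquad\text{and by}\qquad \exists u,v\ \bigl(S_5(x_1,x_2,x_3,u,v)\wedge u\ne v\bigr),
\]
so $\mathrm{CSP}(\Gamma)$ is NP-hard~\cite{Schaefer}.

The family $dS_4$ consists of $\{1,3\}$, $\{2,4\}$ and $\{1,2,3,4\}$. For $P=\{2,4\}$, $Q=\{1,3\}$ and $e=2$, the possible exchanges give $\{1,4\}$, $\{3,4\}$ and $\emptyset$, none of which is in $dS_4$. The family $dS_5$ consists of all sets of size four and all pairs that are not cyclically consecutive. For $P=\{1,3\}$, $Q=\{2,5\}$ and $e=3$, the possible exchanges give $\emptyset$, $\{1,2\}$ and $\{1,5\}$, none of which is in $dS_5$. Hence $\mathrm{CSP}(\Gamma)$ is NP-hard on planar instances.

Given such an instance, replace each occurrence of a variable by a new variable, tied to the old one by an equality gadget drawn along the corresponding edge. No constraint now repeats a variable. Replace each constraint $u\ne v$ by an inequality gadget. Turn each $S_j$-constraint into a clause of size $k$ by adding $(k-j)/2$ pairs of new variables. Place the two variables of each pair consecutively around the clause, and join them by an inequality gadget.

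The added pairs cancel, so the new clause is balanced exactly when the $S_j$-constraint holds. We obtain a planar $k$-formula of linear size, positive for even $k$, that has a balanced assignment if and only if the instance is satisfiable. \qed

\section{Conclusions}
\label{sec:con}

We have determined the largest discrepancy of planar formulas for every clause size, both with and without negations. The satisfiability of positive planar NAE 3-SAT is the smallest case of a general fact: all odd clauses of a positive planar formula can be balanced at once. This fails on the torus, since the Fano plane has no NAE assignment and its incidence graph, the Heawood graph, is toroidal.

Theorem~\ref{th:main}(a) allows one even clause. It cannot allow three, as the clauses $\{x,y\},\{y,z\},\{z,x\}$ show.

\bigskip\noindent
\textbf{Open Problem 1.} Does every positive planar formula with exactly two even clauses have a balanced assignment?
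\bigskip

Our induction relies on the exact cancellation of two variables, so it does not extend directly to weighted clauses.

\bigskip\noindent
\textbf{Open Problem 2.} Let $M$ be a matrix with entries in $[0,1]$ whose nonzero entries form a planar bipartite graph on the rows and columns. Is there always a vector $x$ with entries $\pm1$ such that $\|Mx\|_\infty\le2$?

\begin{thebibliography}{99}

\bibitem{Alon} N.~Alon, R.~Berke, K.~Buchin, M.~Buchin, P.~Csorba, S.~Shannigrahi, B.~Speckmann, and P.~Zumstein. Polychromatic colorings of plane graphs. \emph{Discrete Comput. Geom.}, 42, 2009.

\bibitem{ABBS} A.~Arevalo Loyola, A.~Biniaz, P.~Bose, and T.~Shermer. Polychromatic 2-colorings with bounded discrepancy for triangulations. arXiv:2609.31574, 2026.

\bibitem{BC} A.~Basti and T.~Cremaschi. The Asayama--Matsumoto conjecture and a refined discrepancy bound. arXiv:2608.21585, 2026.

\bibitem{BKL} P.~Bose, D.~Kirkpatrick, and Z.~Li. Worst-case-optimal algorithms for guarding planar graphs and polyhedral surfaces. \emph{Comput. Geom.}, 26, 2003.

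\bibitem{Burstein} M.~I. Burstein. The bichromaticity of planar hypergraphs (in Russian). \emph{Sakharth. SSR Mecn. Akad. Moambe}, 78, 1975.

\bibitem{DDD} A.~Darmann, J.~D\"ocker, and B.~Dorn. An even simpler hard variant of Not-All-Equal 3-SAT. arXiv:2412.03395, 2024.

\bibitem{DK} Z.~Dvo\v{r}\'ak and M.~Kupec. On planar Boolean CSP. In \emph{Proc. ICALP}, 2015.

\bibitem{Frink} O.~Frink. A proof of Petersen's theorem. \emph{Ann. of Math.}, 27, 1926.

\bibitem{GJOSV} M.~Grobler, Y.~Jiang, P.~Ossona de Mendez, S.~Siebertz, and A.~Vigny. Discrepancy and sparsity. arXiv:2105.03693, 2021.

\bibitem{Hakimi} S.~L. Hakimi. On the degrees of the vertices of a directed graph. \emph{J. Franklin Inst.}, 279, 1965.

\bibitem{HMR} M.~M. Hasan, D.~Mondal, and M.~S. Rahman. Positive planar satisfiability problems under 3-connectivity constraints. arXiv:2108.12500, 2021.

\bibitem{HT} J.~Hopcroft and R.~Tarjan. Efficient planarity testing. \emph{J. ACM}, 21, 1974.

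\bibitem{KKW} J.~K\'ara, J.~Kratochv\'il, and D.~R. Wood. On the complexity of the balanced vertex ordering problem. \emph{Discrete Math. Theor. Comput. Sci.}, 9, 2007.

\bibitem{KMZ} F.~Kardo\v{s}, E.~M\'a\v{c}ajov\'a, and J.~P. Zerafa. Disjoint odd circuits in a bridgeless cubic graph can be quelled by a single perfect matching. \emph{J. Combin. Theory Ser. B}, 160, 2023. arXiv:2204.10021.

\bibitem{KKR} A.~Kazda, V.~Kolmogorov, and M.~Rol\'inek. Even delta-matroids and the complexity of planar Boolean CSPs. arXiv:1602.03124, 2016.

\bibitem{Moret} B.~M.~E. Moret. Planar NAE3SAT is in P. \emph{SIGACT News}, 19(2), 1988.

\bibitem{Penaud} J.-G. Penaud. Une propri\'et\'e de bicoloration des hypergraphes planaires. \emph{Cahiers Centre \'Etudes Rech. Op\'er.}, 17, 1975.

\bibitem{Pilz} A.~Pilz. Planar 3-SAT with a clause/variable cycle. \emph{Discrete Math. Theor. Comput. Sci.}, 21(3), 2019. arXiv:1710.07476.

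\bibitem{Schaefer} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proc. STOC}, 1978.

\bibitem{Voorhoeve} M.~Voorhoeve. A lower bound for the permanents of certain $(0,1)$-matrices. \emph{Indag. Math.}, 41, 1979.

\end{thebibliography}
\end{document}
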